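# Unavoidable off-target fields and worst-case margins of perceptron place cells with grid-like inputs

Claude

*Autonomous unpublished manuscript*

**Abstract** Could a better learning rule remove the volatility of a grid-driven place cell? We prove bounds that hold for every choice of weights in the perceptron model of Yim et al. (2021) with $M$ modules. Over the full codebook, a cell that fires at $K$ targets sharing no grid phase has at least $1^{M-1}+\dots+K^{M-1}$ fields. This minimum is attained, whereas clipped Hebbian learning gives $K^M$ fields. For $M\ge3$, attaining it requires synaptic resolution exponential in $K$, and we find the tradeoff up to constants depending on $M$. For random targets, we prove a lower bound in every sufficiently large environment. Finally, every realizable $F$-field arrangement of the full codebook can be implemented with resolution $\exp(O(F^{1/3}))$, uniformly in $M$ and the periods. The exponent $1/3$ is optimal once three periods are large enough.

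## Introduction

Grid cells represent position by its phase in each of several periodic modules. Yim et al. (2021) modeled a place cell as a perceptron reading this code. They counted the realizable field arrangements for two modules, and showed that all arrangements are realizable only over a range of about the sum of the periods.

Two further conclusions of that study rest on simulations. The first is *volatility*: inserting a field by Hebbian plasticity creates and destroys fields elsewhere. The second is *robustness*: with two modules, realizable arrangements have wide margins.

Volatility led the authors to suggest that grid-to-place weights might be fixed. That argument would lose force if some other rule could insert fields cleanly. There appears to be room for such a rule, since $K$ target locations impose only $K$ constraints on the up to $MK$ synapses they activate.

Here we determine how far both conclusions can be pushed. We first minimize the number of off-target fields over all weights, which bounds the performance of every learning rule. We then find the worst-case margin as a function of the number of fields. The two problems are linked: with three modules, the arrangement with the fewest off-target fields is as fragile as any arrangement of its size, up to a constant in the exponent. All proofs are in the Appendices.

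## Modeling framework

### Patterns and arrangements

There are $M\ge2$ modules, and module $m$ has $\lambda_m$ cells, one of which is active at a time. A *pattern* lists the active cells, so the *full codebook* is
$$X=[\lambda_1]\times\dots\times[\lambda_M],\qquad L=|X|,$$
where $[n]=\{1,\dots,n\}$. On a one-dimensional *track*, location $j$ has pattern $(j\bmod\lambda_m)_m$. For pairwise coprime periods, a track of length $L$ visits each pattern once. An *environment* is any set $E\subseteq X$, such as the patterns of a shorter track, a planar arena or several rooms.

A place cell receives the input $w(x)=\sum_m w_m(x_m)$ and has a *field* at $x$ if $w(x)\ge\theta$. A set $A\subseteq X$ is a *realizable arrangement* if it is the set of fields for some real weights and threshold.

### Targets and off-target fields

We prescribe a set $T\subseteq E$ of $K$ *targets*. Fields in $E\setminus T$ are *off-target*. Let $\Phi_E(T)$ be the least number of off-target fields of a cell that fires at every target.

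Targets are *phase-distinct* if any two differ in every module. Random targets in $X$ have this property with high probability when $K^2\sum_m1/\lambda_m$ is small.

Our benchmark is the *clipped Hebbian rule* (Willshaw et al., 1969). It gives weight 1 to each cell active at some target, gives weight 0 to the others, and sets $\theta=M$. The cell then fires at every *hybrid*, meaning a pattern that takes each of its phases from some target.

### Resolution and margin

The *resolution* $W(A)$ is the least $W$ for which some weights in $[0,W]$ and some threshold satisfy
$$w(x)\ge\theta\ \text{ on }A,\qquad w(x)\le\theta-1\ \text{ on }X\setminus A.$$
Synapses with levels $0,1,\dots,W$ can only realize arrangements of resolution at most $W$.

Resolution is essentially the inverse margin. Let $\gamma(A)$ be the largest gap between fields and non-fields over weight vectors of unit Euclidean norm. If $A$ is realizable with $0<F<L$ fields, then
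$$\frac{1}{W(A)\sqrt{F+M}}\le\gamma(A)\le\frac{\sqrt2}{W(A)}\tag{1}$$
(Appendix 3). The normalization used by Yim et al. divides $\gamma$ by $M$. Logarithms are natural unless a base is shown.

## Results

### The least number of fields over the full codebook

For $K$ phase-distinct targets, the smallest realizable arrangement containing them has exactly
$$1^{M-1}+2^{M-1}+\dots+K^{M-1}\tag{2}$$
fields (Proposition 1). The clipped Hebbian rule produces $K^M$, so no rule improves on it by more than a factor $M$. With three modules, ten targets force at least 375 off-target fields, against 990 for the Hebbian rule.

### Approaching the minimum is costly with three or more modules

With two modules, the minimum (2) is reached with resolution at most $K$. For $M\ge3$ and $2\le W\le M^K$, the smallest arrangement of resolution at most $W$ containing the same targets has
$$K^M\left(\frac1M+\Theta_M\!\left(\frac1{\log W}\right)\right)\tag{3}$$
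fields (Proposition 2). The excess over $K^M/M$ is thus inversely proportional to the number of bits per synapse. Every arrangement that attains (2) needs resolution exponential in $K$.

### Off-target fields in finite environments

An animal visits only part of the codebook, and a learning rule might try to move its off-target fields into the unvisited part. This fails in large environments.

Let $E$ be any environment of $l$ patterns, let $T$ be a uniformly random $K$-subset of $E$, and put
$$\mu=l\prod_{m=1}^M\frac{K}{K+\lambda_m}.\tag{4}$$
When $K$ is small compared with the periods, $\mu\approx K^Ml/L$. If $\mu\ge e^{M+3}K$, then with probability at least $1-2e^{-K}$,
$$\Phi_E(T)>\frac{\mu}{4M^2e^{M+3}}\tag{5}$$
(Proposition 3). No assumption is made on the periods or on the shape of the environment. A similar bound holds if the cell may abandon any half of its targets.

For fixed $M$, the order of (5) is correct. On a track with pairwise coprime periods and $M^2\le K\le\min_m\lambda_m/M$, the clipped Hebbian rule produces fewer than $5\mu$ off-target fields on average (Proposition 4). In this regime, (5) applies once $l\ge e^{M+4}L/K^{M-1}$. Beyond that length, the number of unavoidable off-target fields grows in proportion to the length of the track.

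A factor exponential in $M$ is needed in (5). In some environments, suitable weights give at most $(2^{1-M}+o(1))\mu$ off-target fields on average (Example 1).

### A cube-root law for robustness

There is an absolute constant $C$ such that every realizable arrangement of the full codebook with $F\ge1$ fields satisfies
$$W(A)\le\exp(CF^{1/3}),\tag{6}$$
whatever the number of modules and their periods (Proposition 5).

With two modules, the much stronger bound $W(A)\le\sqrt{2F}$ holds, in agreement with the wide margins found by Yim et al. With three periods of size at least $K$, however, some arrangement with at most $K^3$ fields has $W(A)\ge2^{K-1}-1$ (Proposition 6).

By (1), the worst margin among arrangements with at most $F$ fields is therefore at least an inverse polynomial in $F$ for two modules. It is $\exp(-\Theta(F^{1/3}))$ for every fixed $M\ge3$ when three periods are at least $F^{1/3}$.

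Taking all $\lambda_m=2$ gives a statement about ordinary threshold logic. A Boolean threshold function with $F$ true points has integer weights of size $\exp(O(F^{1/3}))$, however many variables it has. The exponent is again optimal.

## Discussion

### Volatility comes from the code

The lower bounds in (2) and (5) use only the fact that the input is a sum of one function of each module's phase. They therefore also hold for graded tuning curves, and for dendritic nonlinearities that act within single modules.

Under their hypotheses, supervision and unlimited synaptic precision improve on the Hebbian count by at most a factor depending on $M$. This supports the proposal of Yim et al. that freely placed fields are learned through nongrid inputs.

### Relation to earlier mathematical work

The Hebbian count is the classical false-positive calculation for associative memories and Bloom filters (Willshaw et al., 1969; Bloom, 1970). Lower bounds for such filters count stored bits (Carter et al., 1978), so they do not constrain real weights. Standard perceptron generalization bounds are uninformative when there are fewer targets than adjustable weights. We know of no earlier rule-independent bound comparable to (2), (3) or (5).

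The proof of (2) averages over balanced families, an idea familiar from the Manickam–Miklós–Singhi problem on nonnegative sums (see Alon et al., 2012). The proof of (5) combines the uniqueness argument of Chow (1961) with random thinning in the manner of Clarkson and Shor (1989).

Threshold weights are usually bounded in terms of the number $n$ of inputs, and the worst case is $2^{\Theta(n\log n)}$ (Muroga et al., 1961; Håstad, 1994). Long and Servedio (2013) showed that exponential weights can be needed even when only boundedly many inputs are active. The doubling example in Proposition 6 is of this known kind.

Our contribution to that question is the matching upper bound (6) in terms of the number of fields. An arrangement can involve on the order of $F$ cells, so bounds in terms of $n$ do not give it. Our proof borrows the variable-doubling device of Hochbaum et al. (1993).

### Limitations

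As in the source model, a field is one spatial bin, and we ignore recurrent interactions and nonlinear mixing of modules. Equations (2), (3) and (6) concern the full codebook. Equation (6) describes the worst case, and typical arrangements may be far more robust.

The constants in (5) are too conservative for numerical predictions on short tracks. The best coefficient of $\mu$ valid in all large environments lies between $e^{-M-O(\log M)}$ and $2^{1-M}$, and we have not determined it.

## Appendix 1

### Phase-distinct targets in the full codebook

This Appendix first finds the exact minimum number of fields and then treats limited resolution. We relabel cells so that target $i$ is $(i,\dots,i)$. The hybrids are then the words of length $M$ in the letters $1,\dots,K$.

### The exact minimum

**Proposition 1.** *The smallest realizable arrangement in $X$ containing $K$ phase-distinct targets has $\sum_{i=1}^K i^{M-1}$ fields.*

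*Proof.* Let $B=\{x\in[K]^M: x_1=\max_m x_m\}$. This set contains the targets and has the stated size.

To realize $B$, set $\theta=0$ and
$$w_1(i)=(M-1)M^{i},\qquad w_m(i)=-M^{i}\quad(m\ge2),\tag{7}$$
and give all other cells weight $-M^{K+1}$. Patterns in $B$ receive nonnegative input. In any other pattern, a single negative weight exceeds the positive contribution.

For the lower bound, take any cell that fires at all targets. Given a word with letter set $S$, replace each letter by the next larger letter of $S$, and the largest by the smallest. This operation preserves $S$ and partitions $[K]^M$ into orbits.

An orbit $O$ with letter set $S$ has $|S|$ words. In each position, these words show each letter of $S$ exactly once. Hence
$$\sum_{x\in O}w(x)=\sum_{i\in S}w(i,\dots,i)\ge|O|\,\theta,$$
so $O$ contains a field. Each orbit also contains exactly one word of $B$. There are therefore at least $|B|$ fields. ∎

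For $M=2$, the set $B$ is also realized by $w_1(i)=i$, $w_2(i)=K+1-i$ and $\theta=K+1$, with all other weights zero. Its resolution is then at most $K$.

### Limited resolution

**Proposition 2.** *For each $M\ge3$ there are $c_M,C_M>0$ with the following properties, for any $K$ phase-distinct targets and any $W\ge2$.*

*(i) Every arrangement of resolution at most $W$ containing the targets has at least $K^M(1/M+c_M/\log W)$ fields.*

*(ii) If $W\le M^K$, some such arrangement has at most $K^M(1/M+C_M/\log W)$ fields.*

Since $\sum_{i\le K}i^{M-1}\le K^M(1/M+1/K)$, part (i) shows that every minimizer $A$ in Proposition 1 has $\max(W(A),2)\ge e^{c_MK}$.

To prepare for (i), fix weights in $[0,W]$ as in the definition of resolution. Define vectors $u_i\in[-W,W]^M$ and a score $u(x)$ by
$$u_i(m)=w_m(i)-\frac{w(i,\dots,i)}M,\qquad u(x)=\sum_m u_{x_m}(m).$$
The coordinates of each $u_i$ sum to zero. Also $u(x)\le w(x)-\theta$, so every word with $u(x)>-1$ is a field.

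Index positions modulo $M$. The scores of the $M$ cyclic shifts of a word sum to zero, so at least one is nonnegative. Call a word *double* if at least two of its $M$ shifts, counted with multiplicity, have score above $-1$. For a uniformly random word $x$,
$$M\,\Pr(x\text{ is a field})\ge1+\Pr(x\text{ is double}).\tag{8}$$
The next lemma shows that two well-separated clusters of vectors $u_i$ produce a double word. All distances are in the supremum norm.

**Lemma 1.** *Let $M\ge3$ and $\varepsilon>0$, and let $i_1,\dots,i_{M-1},j_1,j_2$ be a list of letters. Suppose that $\{u_{i_1},\dots,u_{i_{M-1}}\}$ and $\{u_{j_1},u_{j_2}\}$ each have diameter at most $\varepsilon$, and that $\|u_{j_1}-u_{i_1}\|\ge4M^2\varepsilon$. Then some ordering of $M$ entries of the list is a double word.*

*Proof.* Let $d$ be the mean of the two $j$-vectors minus the mean of the $M-1$ $i$-vectors. Its coordinates sum to zero and $\|d\|\ge(4M^2-2)\varepsilon$. Hence some position $b$ has
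$$d_b\ge\|d\|/(M-1)\ge4M\varepsilon.$$

For a set $P$ of one or two positions, say that an ordering has *type $P$* if its $j$-entries occupy exactly the positions in $P$. Put $d_P=\sum_{a\in P}d_a$. The scores of the words of type $P$ have average exactly $d_P$, and each lies within $M\varepsilon$ of $d_P$. In particular, all words of type $\{b\}$ have positive score.

Suppose that $d_a\ge0$ for some $a\ne b$. Then some word of type $\{a\}$ has nonnegative score. One of its other shifts has type $\{b\}$, so it is double.

Otherwise $d_a<0$ for every $a\ne b$. The positions $b-1,b,b+1$ are distinct, so $d_{\{b-1,b\}}$ and $d_{\{b,b+1\}}$ are nonnegative and have sum at least $d_b$. One of them is at least $2M\varepsilon$, and all words of that type have positive score. Some word of the other type has nonnegative score. A shift by one position carries it to the first type, so it is double. ∎

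*Proof of Proposition 2.* (i) By (8), it suffices to show that a random word is double with probability $\Omega_M(1/\log W)$. Give each $u_i$ mass $1/K$. Let $r\le W$ be the smallest radius of a closed ball of mass at least $1/2$.

Suppose first that $r\le1$. Cut that ball into $O_M(1)$ cubes of side less than $1/M$. One cube has mass $\Omega_M(1)$. A word whose letters all lie in this cube has $|u(x)|<1$, and so do its shifts. Such words are double, which proves the claim in this case.

Now suppose that $r>1$, and put $\eta=1/(10M^2)$. Cut the ball into $O_M(1)$ cubes of side at most $\eta r$. Choose one, $Q$, of mass $\Omega_M(1)$, and let $z$ be its center.

By minimality of $r$, more than half of the mass is farther than $r/2$ from $z$. All the mass is within $3W$ of $z$. Thus more than half of it lies in $O(\log W)$ shells
$$2^{k-1}r<\|v-z\|\le2^kr,\qquad k\ge0.$$
Cut shell $k$ into $O_M(1)$ pieces of diameter at most $\varepsilon_k=\eta2^kr$. By Cauchy–Schwarz, two independent letters fall in a common piece with probability $\Omega_M(1/\log W)$. The distance from $Q$ to shell $k$ is at least $(1/2-\eta)2^kr\ge4M^2\varepsilon_k$.

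Draw $M+1$ independent letters. With probability $\Omega_M(1/\log W)$, the first $M-1$ lie in $Q$ and the last two share a piece. In that event Lemma 1 applies. Each of the $(M+1)!$ orderings of $M$ entries is a uniformly random word, so a union bound proves the claim.

(ii) If $W<M^3$, the clipped Hebbian rule suffices when $C_M$ is large enough. Otherwise put $n=\lfloor\log_MW\rfloor-2$, so that $1\le n\le K$. Split the targets into classes $1,\dots,n$, each of size at most $2K/n$.

Use (7) with the exponent $i$ replaced by the class of $i$, and give unused cells weight $-M^{n+1}$. These weights are integers in an interval of length at most $M^{n+2}\le W$, so the resolution is at most $W$.

A word is a field exactly when its first letter has maximal class. That class is the unique maximum with probability at most $1/M$. It ties with the class of another letter with probability at most $2(M-1)/n$. ∎

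## Appendix 2

### Random targets in an arbitrary environment

This Appendix proves the lower bound (5) by counting target sets in a randomly thinned environment. We then compare the bound with the Hebbian rule and examine its dependence on $M$.

### The lower bound

**Proposition 3.** *Let $E\subseteq X$ have $l$ patterns, let $T$ be a uniformly random $K$-subset of $E$, and define $\mu$ by (4). If $t\ge1$ and $\mu\ge e^{M+2+t}K$, then*
$$\Pr\left(\Phi_E(T)\le\frac{\mu}{4M^2e^{M+2+t}}\right)\le2e^{-tK}.$$

*Proof.* There are three steps.

(i) *Counts determine an arrangement.* The *counts* of a set of patterns record how many of them activate each grid cell. Let $E'\subseteq X$ and $A=\{x\in E':w(x)\ge\theta\}$. Suppose that $A'\subseteq E'$ has the same counts as $A$. Then $|A'|=|A|$ and
$$\sum_{x\in A\setminus A'}(w(x)-\theta)=\sum_{x\in A'\setminus A}(w(x)-\theta).$$
The left side is nonnegative, while every term on the right is negative. Hence $A'\subseteq A$, and so $A'=A$. This is Chow's argument.

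(ii) *Few target sets have few off-target fields.* Fix $E'$ of size $l'\ge K$ and put $j=\lfloor K/M^2\rfloor$. Call a $K$-set $T\subseteq E'$ *tame* if $\Phi_{E'}(T)\le j$.

For each tame $T$, choose weights that witness this, and let $A$ be their set of fields in $E'$. By lowering the weights of cells active at no target, we may assume that $A$ consists of hybrids of $T$. By (i), the following data determine $T$:

- The counts of $T$. There are at most $\prod_m\binom{\lambda_m+K}{K}\le(e^Ml/\mu)^K$ choices.
- The counts of $A\setminus T$. In each module these are supported on at most $K$ known cells and have sum at most $j$. There are at most $\binom{K+j}{j}^M$ choices.
- The subset $T$ of $A$. There are at most $\binom{K+j}{j}$ choices.

We have $\binom{K+j}{j}\le(e(M^2+1))^{K/M^2}$, and $(M+1)(1+\log(M^2+1))\le2M^2$ for $M\ge2$. Thus $\binom{K+j}{j}^{M+1}\le e^{2K}$. Since $\binom{l'}K\ge(l'/K)^K$, the fraction of tame sets is at most
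$$\left(\frac{e^{M+2}Kl}{\mu\,l'}\right)^K.\tag{9}$$

(iii) *Thinning.* Put $\rho=e^{M+2+t}K/\mu\le1$ and $l'=\lceil\rho l\rceil$. Since $\mu\le l$, we have $K<l'\le l$.

Given $T$, choose $E'$ uniformly among the $l'$-subsets of $E$ that contain $T$. Conditionally on $E'$, the set $T$ is a uniform $K$-subset of $E'$. By (9), it is tame with probability at most $e^{-tK}$.

Now fix any $T$ with $\Phi_E(T)\le K/(4M^2\rho)$, together with weights that witness this. Each off-target field belongs to $E'$ with probability $(l'-K)/(l-K)\le2\rho$. The expected number in $E'$ is therefore at most $K/(2M^2)$. By Markov's inequality, $T$ is tame in $E'$ with probability at least $1/2$.

It follows that $\Pr\big(\Phi_E(T)\le K/(4M^2\rho)\big)\le2e^{-tK}$, which is the assertion. ∎

**Remark.** Suppose that the cell need only fire at $k=\lceil K/2\rceil$ targets of its choice. Draw the targets in order, fix $k$ indices, and condition on the other targets. The chosen targets form a uniform $k$-subset of the remaining environment, whose parameter (4) is at least $2^{-M-1}\mu$.

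Apply Proposition 3 with $t=3$ and sum over at most $2^K$ index sets. If $\mu\ge2^{M+1}e^{M+5}K$, then with probability at least $1-2e^{-K/2}$ every such cell has more than $\mu/(2^{M+3}M^2e^{M+5})$ off-target fields.

### Sharpness

**Proposition 4.** *Consider a track of length $l\le L$ with pairwise coprime periods and a uniformly random $K$-set of targets. The expected number of off-target fields of the clipped Hebbian rule is at most $K(K+1)\cdots(K+M-1)\,l/L$. This is less than $5\mu$ if $M^2\le K\le\min_m\lambda_m/M$.*

*Proof.* If location $y$ is an off-target field, choose in each module a target with the same phase as $y$. Grouping modules by the chosen target gives a partition $\pi$ of $[M]$.

For a block $J$ of $\pi$, at most $l/\prod_{m\in J}\lambda_m$ locations other than $y$ agree with $y$ on $J$. Any $|\pi|$ distinct locations are all targets with probability at most $(K/l)^{|\pi|}$. Hence $y$ is an off-target field with probability at most $\sum_\pi K^{|\pi|}/L$.

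Building $\pi$ one module at a time gives $\sum_\pi K^{|\pi|}\le K(K+1)\cdots(K+M-1)$. In the stated range, this product is at most $e^{1/2}K^M$, and $\prod_m(K+\lambda_m)\le eL$. Finally, $e^{3/2}<5$. ∎

**Example 1.** Index locations by pairs $(y,r)\in[q]^M\times[R]^M$. Let the phase in module $m$ consist of $r_m$ and all coordinates of $y$ except $y_m$. This defines an environment with $\lambda_m=q^{M-1}R$, in which $l/L$ depends only on $q$ and $M$.

Let $R\to\infty$ with $q$ and $K$ fixed. Random targets become independent and phase-distinct, and $\mu\to K^Ml/L$. Order the targets lexicographically by $y$, breaking ties arbitrarily, and use (7) with module $M$ in the role of module 1.

Consider a hybrid that takes its phases from $M$ different targets. It lies in $E$ with probability $l/L$, and is then uniform in $E$. Given that it equals $(y,r)$, its $m$th target is obtained from $y$ by redrawing coordinate $m$ uniformly, independently for each $m$.

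The hybrid fires only if its $M$th target is last in the order. This requires the redrawn coordinate to be at most $y_m$ for every $m<M$, which has probability $((q+1)/2q)^{M-1}$. There are at most $M^2K^{M-1}$ other hybrids. Letting $K\to\infty$ and then $q\to\infty$ gives
$$\mathbb E\,\Phi_E(T)\le(2^{1-M}+o(1))\mu.$$

## Appendix 3

### Resolution of arrangements with few fields

This Appendix proves the cube-root law. We describe an arrangement by linear inequalities and show that, in each inequality, all but two cells come from a common set of $O(F^{1/3})$ cells. We then bound the determinants of the system and give a matching example.

### The upper bound

**Proposition 5.** *There is an absolute constant $C$ such that, for all $M$ and all periods, every realizable $A\subseteq X$ with $F\ge1$ fields is realized by nonnegative integer weights of size at most $\exp(CF^{1/3})$.*

Fix weights that realize $A$. In each module, choose a cell of largest weight and call it the *base*. The *cost* of any other cell is the weight of its module's base minus its own weight.

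Identify a pattern with its set of active non-base cells. The sets that arise are those with at most one cell per module, and we call them *admissible*. The fields are the admissible sets whose total cost is within some budget. In particular, the empty set is a field.

Let $V$ consist of the non-base cells that occur in some field. Each singleton in $V$ is a field, so $n=|V|\le F-1$. Number $V$ as $1,\dots,n$ in order of nondecreasing cost.

For admissible $S,S'\subseteq V$, write $S'\preceq S$ if some injection $\phi:S'\to S$ satisfies $v\le\phi(v)$ for all $v\in S'$. Every set below a field in this partial order is a field. Call an admissible $S\subseteq V$ *critical* if it is a field or a minimal non-field. A critical set has at most $F+1$ admissible sets below it, counting itself.

Write $z(S)=\sum_{v\in S}z_v$ and consider the system
$$0\le z_1\le\dots\le z_n,\qquad z(S)\le\beta\ \text{ for fields},\qquad z(S)\ge\beta+1\ \text{ for critical non-fields}.\tag{10}$$
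Rescaling the costs shows that (10) is feasible.

Conversely, given a solution, assign weight $\beta+1$ to bases, $\beta+1-z_v$ to each $v\in V$, and zero to all other cells. These weights lie in $[0,\beta+1]$. With threshold $M(\beta+1)-\beta$, they realize $A$ with gap 1. It therefore suffices to find a rational solution of (10) with small entries and a small common denominator.

For $v\in V$, let $\iota(v)\ge1$ be the number of cells among $1,\dots,v$ in the module of $v$. Let $\tau(v)$ be the least number of cells among $1,\dots,v$ that remain after two modules are discarded. Define the *level* of $v$ by
$$h(v)=\max(\iota(v),\tau(v)).$$

**Lemma 2.** *(a) At most $3s$ cells have level at most $s$.*

*(b) There is an absolute constant $C_0$ such that any three distinct elements of a critical set $S$ satisfy $|S|\,h(v_1)h(v_2)h(v_3)\le C_0F$.*

*Proof.* (a) Let $v$ be the last cell of level at most $s$. All but at most $s$ of the cells $1,\dots,v$ lie in two modules. Each of these modules has at most $s$ cells with $\iota\le s$.

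(b) Put $k=|S|$, and order $v_1,v_2,v_3$ so that those with $h=\iota$ come first. We successively choose cells $v_i'\le v_i$ in three distinct modules. If $h(v_i)=\iota(v_i)$, choose $v_i'$ in the module of $v_i$. Otherwise choose it outside the at most two modules already used. In both cases there are at least $h(v_i)$ choices.

At least $k-6$ elements of $S\setminus\{v_1,v_2,v_3\}$ lie outside the modules of the $v_i'$. Adding any subset of them to $\{v_1',v_2',v_3'\}$ gives an admissible set below $S$. Each resulting set arises in at most $k^3$ ways. Hence
$$2^{k-6}h(v_1)h(v_2)h(v_3)\le k^3(F+1).$$
The claim follows because $k^42^{6-k}$ is bounded. ∎

We use two standard facts (Schrijver, 1986).

- If each row of a $\{0,\pm1\}$ matrix has at most one $+1$ and at most one $-1$, then all its minors are $0$ or $\pm1$.
- A feasible system $H\xi\le g$ has a solution obtained by setting some variables to zero and solving a nonsingular square subsystem with equality.

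*Proof of Proposition 5.* There are three steps.

(i) *Doubling the variables.* In each critical set, call two elements of highest level *leading* and the others *trailing*. In a set with at most two elements, all are leading. Let $V_0$ be the set of cells that trail in some critical set.

Introduce variables $p_v,q_v$ for $v\in V$, with intended values $z_v$ and $-z_v$. Keep $z_v$ as a variable only for $v\in V_0$, and impose $p_v-q_v=2z_v$ for those cells. Replace each inequality of (10) by two, as follows.

- If $S$ has leading elements $u,v$ and trailing set $R$, replace $z(S)$ once by $p_u-q_v+z(R)$ and once by $p_v-q_u+z(R)$.
- In an inequality involving only one cell $v$, replace $z_v$ once by $p_v$ and once by $-q_v$.
- Replace $z_v\le z_{v+1}$ by $p_v\le p_{v+1}$ and $q_{v+1}\le q_v$.

The inequality $0\le\beta$ is unchanged.

The intended values show that the new system $H\xi\le g$ is feasible. Averaging each pair of inequalities shows that any solution gives a solution of (10), with $z_v=(p_v-q_v)/2$. By the first standard fact, all minors within the $p$ and $q$ columns are $0$ or $\pm1$.

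(ii) *Bounding the minors.* Fix a nonzero minor of the integer matrix $[H\,|\,g]$. Its rows are linearly independent, and there are at most $3n+2\le3F$ of them. Let $t_v$ count those in which $v$ is trailing.

Expand the minor along all its columns other than the $p$ and $q$ columns. Within the chosen rows, the $\beta$ and $g$ columns each have $\ell_1$ norm at most $3F$, and the $z_v$ column has $\ell_1$ norm at most $2+t_v$. The minor is therefore at most
$$9F^2\prod_{v\in V_0}(2+t_v)\tag{11}$$
in absolute value.

For $s=1,2,4,\dots$, put $V_s=\{v\in V_0:s\le h(v)<2s\}$ and $\kappa=C_0F/s^3$. Lemma 2(a) gives $|V_s|\le6s$.

Suppose that an element of $V_s$ trails in $S$. Both leading elements of $S$ then have level at least $s$. By Lemma 2(b), we have $\kappa\ge|S|\ge1$, and every element of $S$ has level at most $\kappa s$.

By Lemma 2(a), the rows coming from such sets $S$ are supported on a common set of at most $9\kappa s+2\le11\kappa s$ columns. By linear independence, the minor uses at most $11\kappa s$ of these rows. Each has at most $\kappa$ trailing elements, so
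$$\sum_{v\in V_s}t_v\le11\kappa^2s.$$
Pad this sum with zeros to $6s$ terms. The inequality of arithmetic and geometric means gives
$$\prod_{v\in V_s}(2+t_v)\le(2+2\kappa^2)^{6s}\le(2\kappa)^{12s}.$$

Only powers of two with $s\le(C_0F)^{1/3}$ occur. The logarithm of the product in (11) is thus at most
$$\sum_s12s\log\frac{2C_0F}{s^3}\le12(C_0F)^{1/3}\sum_{i\ge0}2^{-i}(3i+4)\log2=O(F^{1/3}).$$

(iii) *Conclusion.* All minors of $[H\,|\,g]$ have size at most $\exp(O(F^{1/3}))$. By the second standard fact and Cramer's rule, the system has a solution whose numerators and common denominator $D$ obey this bound. Multiplying the corresponding synaptic weights and threshold by $2D$ gives the required integer weights. ∎

We can now verify (1). Start from weights in $[0,W(A)]$ with gap 1, and set to zero those of cells that are active at no field. The gap is preserved, and at most $M+n<M+F$ weights are nonzero. This gives the lower bound on $\gamma$.

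Conversely, a weight vector of norm $1/\gamma$ achieves gap 1. Any two of its entries differ by at most $\sqrt2/\gamma$. Adding a common constant moves them into $[0,\sqrt2/\gamma]$, which gives the upper bound.

### Two modules and three modules

**Proposition 6.** *(i) If $M=2$, every realizable $A\subseteq X$ with $F$ fields has $W(A)\le\sqrt{2F}$.*

*(ii) If three periods are at least $K$, some realizable $A\subseteq X$ with at most $K^3$ fields has $W(A)\ge2^{K-1}-1$.*

*Proof.* (i) The *row* of a cell in module 1 is the set of cells in module 2 with which it forms a field. Rows are nested, as in the Young diagrams of Yim et al. Let $R_1\subset\dots\subset R_k$ be the distinct nonempty rows, so that $k(k+1)/2\le F$.

Give weight $i$ to each cell with row $R_i$. Give weight $k+1-j$ to each cell of module 2 that first appears in $R_j$, and weight zero to all other cells. With $\theta=k+1$, these integer weights realize $A$. Hence $W(A)\le k\le\sqrt{2F}$.

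(ii) Take the arrangement $B$ of Proposition 1 on the three modules, and require one fixed cell in each remaining module. Let $b_i$ and $c_i$ be the weights of the second and third modules in any realization with gap 1.

For $i<K$, the word $(i,i,i)$ is a field, while $(i,i+1,1)$ and $(i,1,i+1)$ are not. Hence
$$b_i+c_i\ge b_{i+1}+c_1+1,\qquad b_i+c_i\ge b_1+c_{i+1}+1.$$
Put $s_i=b_1+c_1-b_i-c_i$. Adding the two inequalities gives $s_{i+1}\ge2s_i+2$. Since $s_1=0$, we obtain $s_K\ge2^K-2$. For weights in $[0,W]$ we also have $s_K\le2W$. ∎

**Remark.** The same example shows that the exponent is optimal for Boolean threshold functions. Use one Boolean variable for each of the $3K$ cells in (7) with $M=3$. Subtract a large constant $R$ from every weight, and use threshold $-3R$.

No input with four or more ones is then true, so there are $O(K^3)$ true points. On inputs with one active cell per module, the function is the indicator of $B$. By Proposition 6(ii), every integer realization has a weight of size $2^{\Omega(K)}$.
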